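\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\title{A Short Stability Proof for Adaptive Neural-Operator\\ Backstepping of a Benchmark Hyperbolic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lamarque, Bhan, Shi, and Krstic proved that a transport PDE with an unknown recirculation coefficient, for which a bound is known, is globally stabilized by Lyapunov adaptive backstepping with a gain kernel produced by a neural operator. Their proof requires a small adaptation gain and an accurate approximation, along the solution, of both the kernel and its time derivative.

We give a short, self-contained proof of this theorem, with thresholds on the adaptation gain and on the approximation error that are no smaller than the original ones. The proof consists of a resolvent identity, a Lyapunov inequality, and an integration along characteristics. It needs no series for the kernel's derivative, no inverse of the approximate transformation, and no Barbalat argument. The same computation shows that, under a smaller error tolerance, the hypotheses on the time derivative can be dropped, with no change to the controller or the update law.
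\end{abstract}

\section{Introduction}

In this paper we reprove the main result of Lamarque, Bhan, Shi, and Krstic \cite[Theorem 4]{LBSK}, on adaptive backstepping with a gain kernel supplied by a neural operator (NO).\footnote{Statement and equation numbers of \cite{LBSK} refer to its arXiv version of January 2024.} The plant is a transport PDE with an unknown recirculation coefficient. The conclusions are a global stability estimate and pointwise regulation, for solutions along which the NO remains accurate.

Our starting point is that the \emph{exact} adaptive backstepping transformation, which the controller never computes, is the inverse of an operator that is affine in the parameter estimate. Its norm, its inverse, and its time derivative are therefore available at once. We obtain what we need about the approximate transformation by comparing it with the exact one.

\paragraph{Lyapunov designs in adaptive PDE control.}
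Backstepping for first-order hyperbolic PDEs originates in \cite{KS-hyp}, and adaptive versions are developed in \cite{BK,AA}. Normalized update laws with logarithmic Lyapunov functions go back to Praly \cite{Praly} and were brought to PDEs in \cite{KS-Lyap}. The design in \cite{LBSK} is of this type, and we keep the form of its Lyapunov functional. The representation along characteristics that we use for regulation is classical; see \cite{KK} for its systematic use in control.

\paragraph{Full-kernel and gain-only approximations.}
NO-approximated kernels were introduced in \cite{BSK}. The ``full-kernel'' analysis transforms the plant with the approximate kernel. In adaptive control this brings in the time derivative of the approximation, which is assumed to be accurate in the Lyapunov designs of \cite{LBSK,BSK-RD}. The ``gain-only'' analysis \cite{GS,VK} uses the exact kernel instead. It was combined with adaptation in \cite[Section 7]{LBSK}, at the cost of replacing the Lyapunov update law by an observer-based passive identifier. The later works \cite{Lv,Krstic26} also use passive identifiers. In delay-adaptive control, \cite[Section 4]{BKS-delay} pairs an exact transformation with a logarithmic functional and obtains practical stability, for an update law formed from the exact predictor. We know of no proof of \cite[Theorem 4]{LBSK} other than the original one.

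\paragraph{Contributions.}
Three parts of the original proof are replaced by a few lines each.
\begin{itemize}
\item In \cite{LBSK}, the exact kernel's time derivative is constructed by differentiating a successive approximation series and is then bounded with Gr\"onwall's lemma. We subtract the kernel equations at two instants, in \eqref{eq:resolvent}.
\item In \cite{LBSK}, the approximate transformation is inverted through a second Volterra equation, which makes the constants doubly exponential in the coefficient bound. We use the comparison \eqref{eq:compare}, and our constants are singly exponential.
\item In \cite{LBSK}, regulation takes a further transformation with the true kernel, a sup-norm bound, a bound on the derivative of the energy, and Barbalat's lemma. We apply the single inequality \eqref{eq:char} twice.
\end{itemize}
In addition, for a smaller error tolerance, we remove the hypotheses on time derivatives, which the authors of \cite{LBSK} point out cannot be checked in advance. To do so we put the exact transformation in the Lyapunov functional while the update law keeps the approximate one. The parameter error then fails to cancel exactly. As is familiar from robust adaptive control \cite{IS}, the bound given by projection allows the remainder to be absorbed.

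\paragraph{Paper outline.}
Sec.~\ref{sec:design} recalls the design, and Sec.~\ref{sec:kernel} treats the exact kernel. Sec.~\ref{sec:main} states the theorem and shows that it contains \cite[Theorem 4]{LBSK}. Sec.~\ref{sec:lyap} proves it.

\paragraph{Notation.}
For functions on $[0,1]$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_\infty$ for the supremum norm. The time argument is often omitted. For $c>0$, let $\langle f,g\rangle_c=\int_0^1e^{cx}fg\,dx$, with norm $\|\cdot\|_c$. Then
\begin{equation}\label{eq:norms}
\|f\|\le\|f\|_c\le e^{c/2}\|f\|,\qquad \|f\|_c\le h\|f\|_\infty,\qquad h:=\|1\|_c\le e^{c/2}\min\{1,c^{-1/2}\}.
\end{equation}
The convolution $f*g(x)=\int_0^xf(x-\xi)g(\xi)\,d\xi$ is commutative and associative, and $\|f*g\|_\infty\le\|f\|\,\|g\|$. The operator $g\mapsto f*g$ has norm at most $\|f\|_{L^1}$ on both $L^2$ and $L^\infty$. All operator bounds below hold on both spaces.

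\section{Adaptive Backstepping for a Transport PDE with Recirculation}\label{sec:design}

The plant, posed on $[0,1]\times\mathbb R^+$, is
\begin{equation}\label{eq:plant}
u_t(x,t)=u_x(x,t)+\beta(x)y(t),\qquad y(t):=u(0,t),\qquad u(1,t)=U(t),
\end{equation}
where $\beta$ is unknown and measurable, and $\|\beta\|_\infty\le B$ for a known $B$. An estimate $\hat\beta(x,t)$ determines the exact estimated kernel $\breve k$ through
\begin{equation}\label{eq:kernel}
\breve k=-\hat\beta+\hat\beta*\breve k .
\end{equation}
The controller has access only to a measurable approximation $\hat k(x,t)$ of $\breve k$, such as the output of an NO evaluated at $\hat\beta(\cdot,t)$. We set $\tilde\beta=\beta-\hat\beta$, $\tilde k=\breve k-\hat k$, and define the time-dependent operators
\begin{equation}\label{eq:ops}
Af=f-\hat\beta*f,\qquad Lf=f-\breve k*f,\qquad Tf=f-\hat k*f .
\end{equation}
With $w=Tu$ and $\gamma,c>0$, the control and update laws of \cite{LBSK} are
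\begin{align}
U(t)&=\hat k*u(1,t),\label{eq:control}\\
\hat\beta_t&=\Proj(\tau,\hat\beta),\label{eq:update}\\
\tau(x,t)&=\frac{\gamma\,w(0,t)}{1+\|w\|_c^2}\left[e^{cx}w(x,t)-\int_x^1\hat k(\xi-x,t)e^{c\xi}w(\xi,t)\,d\xi\right].\label{eq:tau}
\end{align}
Note that $w(0,t)=y(t)$ and $w(1,t)=0$.

The projection confines the estimate to $[-B,B]$. For $|b|\le B$, it is given by $\Proj(p,b)=0$ if $|b|=B$ and $pb>0$, and by $\Proj(p,b)=p$ otherwise. Wherever it alters $\tau$ we have $\tilde\beta\tau\le0$. Hence
\begin{equation}\label{eq:proj}
|\hat\beta|\le B,\qquad|\hat\beta_t|\le|\tau|,\qquad\tilde\beta\hat\beta_t\ge\tilde\beta\tau .
\end{equation}
We use \eqref{eq:update} only through \eqref{eq:proj}, so it may also be understood in the sense of Filippov.

By a \emph{solution} we mean a measurable pair $(u,\hat\beta)$, defined for all $t\ge0$, with the following properties. The state $u$ is absolutely continuous along the characteristics $x+t=\mathrm{const}$ and satisfies \eqref{eq:plant}, \eqref{eq:control} along them, with $u(\cdot,0)\in L^2$ and $y,U\in L^2_{\rm loc}$. The estimate takes values in $[-B,B]$, is locally absolutely continuous in $t$ as an $L^2$-valued function, and satisfies \eqref{eq:update} almost everywhere. Classical solutions are included. The Appendix checks that the two rules of calculus we use hold in this wider class.

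\section{Properties of the Exact Kernel}\label{sec:kernel}

From now on, $a:=e^B$.

\begin{lemma}\label{lem:kernel}
\emph{[Exact transformation and its rate of change.]}
If $\|\hat\beta\|_\infty\le B$ at all times, then \eqref{eq:kernel} has a unique bounded solution, and
\begin{equation}\label{eq:L}
L=A^{-1},\qquad\breve k=-L\hat\beta,\qquad\|A\|\le a,\qquad\|L\|\le a .
\end{equation}
If, moreover, $t\mapsto\hat\beta(\cdot,t)\in L^2$ is locally absolutely continuous, then so is $t\mapsto\breve k(\cdot,t)$, and $\breve k_t=-L^2\hat\beta_t$ for almost all $t$.
\end{lemma}

\begin{proof}
Clearly $\|A\|\le1+B\le a$. By induction, the $n$-fold convolution power of $\hat\beta$ is bounded by $B^nx^{n-1}/(n-1)!$, so its $L^1$ norm is at most $B^n/n!$. The Neumann series therefore gives $\|A^{-1}\|\le a$. Equation \eqref{eq:kernel} reads $A\breve k=-\hat\beta$, so it has a unique solution, and $ALf=Af-(A\breve k)*f=f$. This proves \eqref{eq:L}.

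Subtracting \eqref{eq:kernel} at times $t$ and $s$ gives $A(t)(\breve k(t)-\breve k(s))=-L(s)(\hat\beta(t)-\hat\beta(s))$, that is,
\begin{equation}\label{eq:resolvent}
\breve k(t)-\breve k(s)=-L(t)L(s)\big(\hat\beta(t)-\hat\beta(s)\big).
\end{equation}
Thus $\breve k$ is locally absolutely continuous, and so $L$ is continuous in $t$. Divide by $t-s$ and let $s\to t$.
\end{proof}

The algebraic formulas in Lemma~\ref{lem:kernel} also appear, in different notation, in \cite[Appendix A]{LBSK}.

\section{Lyapunov Adaptive Backstepping with an Approximate Kernel}\label{sec:main}

\begin{thm}\label{thm:main}
\emph{[Stability and regulation under an approximate kernel.]}
For $B,c>0$, let
\begin{equation}\label{eq:thresholds}
\gamma_0=\frac{\min\{1,c\}}{16}\,e^{-c-2B},\qquad
\epsilon_0=\frac c8\,e^{-c/2-B},\qquad
\epsilon_1=\frac c{64}\,e^{-c-3B}.
\end{equation}
Let $\|\beta\|_\infty\le B$ and $0<\gamma\le\gamma_0$. Consider any solution of \eqref{eq:plant}, \eqref{eq:control}--\eqref{eq:tau} along which
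\begin{equation}\label{eq:accuracy}
\|\hat k(\cdot,t)-\breve k(\cdot,t)\|_\infty\le\epsilon,\qquad\forall t\ge0 .
\end{equation}
Suppose that at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $\epsilon\le\epsilon_0$, the map $t\mapsto\hat k(\cdot,t)\in L^2$ is locally absolutely continuous, and $\|\hat k_t-\breve k_t\|\le\epsilon$ for almost all $t$;
\item[\rm(b)] $\epsilon\le\epsilon_1$.
\end{itemize}
Then $\Gamma:=\|u\|^2+\|\beta-\hat\beta\|^2$ satisfies
\begin{equation}\label{eq:stability}
\Gamma(t)\le R\big(e^{\rho\Gamma(0)}-1\big),\qquad\forall t\ge0,\qquad R=4e^{2B},\quad\rho=1/\gamma,
\end{equation}
and $\sup_{x\in[0,1]}|u(x,t)|\to0$ as $t\to\infty$.
\end{thm}

Theorem 4 of \cite{LBSK} asserts \eqref{eq:stability}, for some $R,\rho>0$, and pointwise regulation. Its thresholds on $\epsilon$ and $\gamma$ decrease in $B$ and are $\mathcal O(ce^{-c/2})$ and $\mathcal O(e^{-c})$ as $c\to\infty$, as are those in \eqref{eq:thresholds}. It concerns a pair of NOs that approximate $\breve k$ and $\breve k_t$ to within $\epsilon$ on a compact set of Lipschitz inputs, and solutions along which $\hat\beta$ and $\hat\beta_t$ remain such inputs and $\hat k$ is differentiable. In particular, \eqref{eq:accuracy} holds. The original proof takes $\hat k_t$ to be the output of the second NO \cite[(77)]{LBSK}, which places it in case (a). Case (b) yields the statement of \cite[Theorem 4]{LBSK} even without this identification.

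Case (a) also covers the entire range of $\epsilon$ and $\gamma$ obtained in the original proof. By \cite[(89)--(91)]{LBSK}, that range satisfies
\[
\epsilon<\frac{c\,e^{-c/2}}{8(1+\bar l)},\qquad
\gamma<\frac{\min\{1,c\}\,e^{-c}}{4\bar k^2(1+\bar k)(1+\bar l)},\qquad
\bar k=1+Be^B,\quad\bar l=\bar ke^{\bar k}.
\]
Since $\bar l\ge\bar k\ge e^B\ge1$, these bounds do not exceed $\epsilon_0$ and $\gamma_0$, for any $B,c>0$.

Like the original, Theorem~\ref{thm:main} is a statement about solutions along which the approximation stays accurate. It does not assert that solutions exist, or that $\hat\beta$ remains in the set on which a given NO was trained.

\section{Lyapunov Analysis}\label{sec:lyap}

Assume the hypotheses of Theorem~\ref{thm:main}. In both cases $\epsilon\le\epsilon_0$, and $ce^{-c/2}\le1$ gives $a\epsilon\le1/8$. Hence $\|T\|\le a+\epsilon\le2a$. Also, $\|\tilde\beta\|_\infty\le2B\le a$.

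We compare $w=Tu$ with the exactly transformed state $z:=Lu$, and write $W=\|w\|_c$ and $Z=\|z\|_c$. Since $w-z=\tilde k*u$ and $u=Az$,
\begin{equation}\label{eq:compare}
\|w-z\|_\infty\le\epsilon\|u\|\le a\epsilon\|z\|,\qquad\text{and hence}\qquad\|z\|\le2\|w\|\le2W .
\end{equation}
Let $v=w$ in case (a), let $v=z$ in case (b), and put $N=\|v\|_c$. In either case,
\begin{equation}\label{eq:equiv}
\|u\|\le2aN,\qquad N\le2ae^{c/2}\|u\| .
\end{equation}

\begin{lemma}\label{lem:lyap}
\emph{[Lyapunov inequality.]}
Under the hypotheses of Theorem~\ref{thm:main}, the functional
\[
V=\frac12\ln(1+N^2)+\frac1{2\gamma}\|\tilde\beta\|^2
\]
is locally absolutely continuous and satisfies, for almost all $t$,
\begin{equation}\label{eq:Vdot}
\dot V\le-\frac1{12}\,\frac{y^2+cN^2}{1+N^2}.
\end{equation}
\end{lemma}

\begin{proof}
\underline{Update law.} By Fubini's theorem, \eqref{eq:tau} says that
\begin{equation}\label{eq:dual}
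\langle f,\tau\rangle=\frac{\gamma y\,\langle Tf,w\rangle_c}{1+W^2},\qquad\forall f\in L^2 .
\end{equation}
Thus $\|\hat\beta_t\|\le\|\tau\|\le2ae^{c/2}\gamma|y|\,W/(1+W^2)$. By Lemma~\ref{lem:kernel}, $\breve k_t*u=-(L\hat\beta_t)*z$, so \eqref{eq:compare} gives
\begin{equation}\label{eq:rate}
\|\breve k_t*u\|_\infty\le a\|\hat\beta_t\|\cdot2W\le4a^2e^{c/2}\gamma|y| .
\end{equation}

\underline{Target system.} For a kernel $\kappa$ that is locally absolutely continuous in time, \eqref{eq:plant} and the Leibniz rule \eqref{eq:leibniz} give
\[
(\partial_t-\partial_x)(u-\kappa*u)=y\,(\beta-\kappa*\beta+\kappa)-\kappa_t*u .
\]
Since $\hat\beta=-A\breve k$, the coefficient of $y$ equals $\tilde\beta-\kappa*\tilde\beta+A(\kappa-\breve k)$. Taking $\kappa=\hat k$ in case (a) and $\kappa=\breve k$ in case (b), we get, respectively,
\begin{align}
w_t-w_x&=y\,T\tilde\beta-\big[y\,A\tilde k+\breve k_t*u\big]+\tilde k_t*u,\label{eq:w}\\
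z_t-z_x&=y\,T\tilde\beta-\big[y\,\tilde k*\tilde\beta+\breve k_t*u\big].\label{eq:z}
\end{align}
By \eqref{eq:norms}, \eqref{eq:rate}, and \eqref{eq:thresholds}, the norm $\|\cdot\|_c$ of either bracket is at most
\[
h\big(a\epsilon+4a^2e^{c/2}\gamma\big)|y|\le\Big(\frac18+\frac14\Big)\sqrt c\,|y| .
\]
Now differentiate $V$. For the first term use integration by parts \eqref{eq:energy}, with $v(0,t)=y$ and $w(1,t)=0$. By \eqref{eq:proj} and \eqref{eq:dual}, the derivative of the second term is at most $-y\langle T\tilde\beta,w\rangle_c/(1+W^2)$. The result is
\begin{equation}\label{eq:master}
(1+N^2)\dot V\le-\frac12y^2-\frac c2N^2+\frac38\sqrt c\,|y|N+I,
\end{equation}
where $I=I_{\rm a}$ in case (a), $I=I_{\rm b}$ in case (b), and
\[
I_{\rm a}=\langle\tilde k_t*u,w\rangle_c,\qquad
I_{\rm b}=\frac{e^c}2z^2(1,t)+y\Big\langle T\tilde\beta,\;z-\frac{1+Z^2}{1+W^2}\,w\Big\rangle_c .
\]

\underline{Bound on $I_{\rm a}$.} Here $N=W$, and $I_{\rm a}\le h\epsilon\|u\|N\le2ae^{c/2}\epsilon N^2\le\frac c4N^2$.

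\underline{Bound on $I_{\rm b}$.} Here $N=Z$ and $\epsilon\le\epsilon_1$. By \eqref{eq:compare}, $|z(1,t)|\le a\epsilon Z$ and $\|z-w\|_c\le ha\epsilon Z\le Z/2$. Hence $Z\le2W$, and
\[
\Big\|z-\frac{1+Z^2}{1+W^2}\,w\Big\|_c\le\|z-w\|_c+\frac{W(W+Z)}{1+W^2}\,|W-Z|\le4\|z-w\|_c\le4ha\epsilon Z .
\]
Since $\|T\tilde\beta\|_c\le2a^2h$ and $h^2\le e^c/\sqrt c$,
\[
I_{\rm b}\le\frac12e^ca^2\epsilon^2Z^2+8a^3h^2\epsilon\,|y|Z\le\frac c4N^2+\frac18\sqrt c\,|y|N .
\]

In both cases the right side of \eqref{eq:master} is at most $-\frac12y^2-\frac c4N^2+\frac12\sqrt c\,|y|N$. Young's inequality $\frac12\sqrt c\,|y|N\le\frac38y^2+\frac c6N^2$ gives \eqref{eq:Vdot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Stability.} Let $S=N^2+\|\tilde\beta\|^2/\gamma$. Then $\ln(1+S)\le2V\le S$. As $V$ is nonincreasing, $S(t)\le e^{S(0)}-1$. By \eqref{eq:equiv} and $4a^2e^c\gamma\le1$, we have $\gamma S\le\Gamma\le4a^2S$, and \eqref{eq:stability} follows.

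\underline{Regulation.} Since $N$ is bounded and $V\ge0$, integrating \eqref{eq:Vdot} shows that $y$ and $N$ belong to $L^2(\mathbb R^+)$. So does $U$, by \eqref{eq:equiv} and
\begin{equation}\label{eq:U}
|U|\le\|\hat k\|\,\|u\|\le(aB+\epsilon)\|u\| .
\end{equation}
For $t>1$ and $x\in[0,1]$, integrating \eqref{eq:plant} along the characteristic through $(x,t)$ gives $u(x,t)=U(t+x-1)+\int_x^1\beta(\xi)y(t+x-\xi)\,d\xi$. Therefore
\begin{equation}\label{eq:char}
|u(x,t)|\le|U(t+x-1)|+B\|y\|_{L^2(t-1,t)} .
\end{equation}
Taking the $L^2$ norm in $x$, we find $\|u(\cdot,t)\|\le\|U\|_{L^2(t-1,t)}+B\|y\|_{L^2(t-1,t)}\to0$. By \eqref{eq:U}, $U(t)\to0$. Taking now the supremum over $x$ in \eqref{eq:char}, we conclude that $\|u(\cdot,t)\|_\infty\to0$.
\end{proof}

\section{Conclusion}

The main theorem of \cite{LBSK} follows from the identity \eqref{eq:resolvent}, the Lyapunov inequality \eqref{eq:Vdot}, and the bound \eqref{eq:char}, with no loss in its thresholds. The Lyapunov design also needs no approximation of the kernel's time derivative, provided the kernel error stays below $\epsilon_1$ along the solution. This tolerance is of order $ce^{-c}$ rather than $ce^{-c/2}$, and we do not know whether the smaller order is necessary.

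\appendix
\section{Calculus Along Characteristics}

Let $D=\partial_t-\partial_x$ be the derivative along characteristics. Let $u$ be the state of a solution, let $t\mapsto\kappa(\cdot,t)\in L^2$ be locally absolutely continuous, and let $v=u-\kappa*u$. We used the rules
\begin{align}
D(\kappa*u)&=\kappa_t*u+\kappa*Du-\kappa\,y,\label{eq:leibniz}\\
\frac{d}{dt}\|v\|_c^2&=e^cv^2(1,t)-v^2(0,t)-c\|v\|_c^2+2\langle Dv,v\rangle_c .\label{eq:energy}
\end{align}
Both hold almost everywhere, with no smoothness in $x$.

For \eqref{eq:leibniz}, choose a representative of $\kappa$ that is locally absolutely continuous in $t$ for almost every $x$. On the characteristic $x=s-t$ we have $\kappa*u=\int_0^{s-t}\phi(\xi,t)\,d\xi$, where $\phi(\xi,t)=\kappa(\xi,t)\,u(s-\xi-t,t)$. The second factor is $u$ along another characteristic, so $\phi$ is absolutely continuous in $t$, with $\phi_t=\kappa_tu+\kappa\,Du$. Write $\phi(\xi,t)=\phi(\xi,s-\xi)-\int_t^{s-\xi}\phi_t(\xi,\sigma)\,d\sigma$ and apply Fubini's theorem. For almost every $s$ this gives
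\[
\int_0^{s-t}\phi(\xi,t)\,d\xi=\int_t^s\Big[\kappa(s-\sigma,\sigma)y(\sigma)-\int_0^{s-\sigma}\phi_t(\xi,\sigma)\,d\xi\Big]d\sigma,
\]
which is the integrated form of \eqref{eq:leibniz}.

It follows that $e^{cx}v^2$ is absolutely continuous along almost every characteristic, with $D(e^{cx}v^2)=e^{cx}(2vDv-cv^2)$. Integrating this over $[0,1]\times[t_1,t_2]$, one characteristic at a time, gives the integrated form of \eqref{eq:energy}.

\end{document}
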